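\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\hypo}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Lmax}{L^{\max}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Locally Realizable Multi-Group Learning Is a Tur\'an Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rittler and Chaudhuri gave a label-efficient algorithm for learning over $G$ groups when each group is realizable on its own by a class of VC-dimension $d$, and left the sample complexity of this case open. We ask how far their guarantees can be improved when every $k$ groups are jointly realizable. For $k=1$, excess error $\epsilon$ requires $\tilde\Theta((d+G)/\epsilon^2)$ examples, as many as with no assumption. For $2\le k\le d$, one classifier can reach \emph{absolute} error $\epsilon$ on all groups, and we prove that the optimal number of examples is $\tilde\Theta(\ex(G,k,d)/\epsilon)$. Here $\ex(G,k,d)$ is the largest number of edges in a multigraph on $G$ vertices in which no $k$ vertices span more than $d$ edges. The same bound holds for every fixed approximation factor below one. The dependence on the number of groups is thus $G^2$ for $k=d=2$, $G^{3/2}$ for $k=d=5$, and $G^{5/3}$ for $(k,d)=(6,8)$, and determining it in general includes the Zarankiewicz problem. For $k>d$ it drops to $G$. By contrast, when the marginals are known, $\tilde\Theta(\theta G(1+d/k))$ labels are necessary and sufficient for proper active learning, where $\theta$ is the disagreement coefficient.
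\end{abstract}

\section{Introduction}

A classifier that serves several subpopulations is often judged by its error on the worst of them. Two cases of this problem are well understood. If one hypothesis in a class $\hypo$ of VC-dimension $d$ is perfect on all $G$ groups, then $\tilde\Theta((d+G)/\epsilon)$ examples are necessary and sufficient for error $\epsilon$ \cite{blum,chen,nguyen}. With no assumption, it takes $\tilde\Theta((d+G)/\epsilon^2)$ examples to come within $\epsilon$ of the best worst-group error $\nu$ in $\hypo$ \cite{haghtalab,peng,zhang}. In both cases the cost is linear in $G$.

Rittler and Chaudhuri \cite{rc} study a case between these two, in which every group has its own perfect hypothesis. For such ``group realizable'' collections, their active learner reaches error $\nu+\epsilon$ with $\tilde O(\theta Gd)$ labels and $\tilde O(Gd/\epsilon^2)$ unlabeled examples. The sample complexity of this case appears as a question mark in their Table 1.

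Group realizability is the first level of a hierarchy. Call a collection \emph{$k$-wise realizable} if every $k$ of its groups share a perfect hypothesis. Then $k=1$ is the setting of \cite{rc}, and $k=G$ is the realizable setting. Already at $k=2$, no two groups contradict each other, so some classifier outside $\hypo$ may be used to get error $0$ on all of them. It then makes sense to ask for error well below $\nu$.

Our main result gives the price of doing so, up to logarithmic factors, for all $G$, $k$ and $d$. For $2\le k\le d$ and any fixed $\alpha\in[0,1)$, the number of examples needed for error $\alpha\nu+\epsilon$ is
\[
\tilde\Theta\big(\ex(G,k,d)/\epsilon\big),
\]
where $\ex(G,k,d)$ is the maximum number of edges in a loopless multigraph on $G$ vertices in which every $k$ vertices span at most $d$ edges. This is a classical Tur\'an-type function. Its growth in $G$ can have a fractional exponent, and the exponent can change when $d$ changes by one.

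That sensitivity is the main technical obstacle, as neither direction of the proof can lose even an additive constant in the VC-dimension. For the lower bound, we turn a locally sparse multigraph into a class of orientations whose VC-dimension is at most $d$. For the upper bound, we show that every hard class contains such a multigraph, even though the group that holds a point may depend on the labels of all other points.

We then return to the objective $\nu+\epsilon$ of \cite{rc}. The missing entry of their table is $\tilde\Theta((d+G)/\epsilon^2)$, so the $1/\epsilon^2$ in their unlabeled sample size cannot be removed. It does become $1/\epsilon$ at $k=2$, with an overhead that we bound on both sides but do not determine exactly. Finally, their label complexity improves by a factor of $\min\{k,d\}$, and up to logarithms by no more.

\section{Related Work}

\subsection{Multi-Group Learning}

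We use the on-demand sampling model of collaborative learning \cite{blum,haghtalab}. Zhang and Zhou \cite{zz} sharpened the agnostic bound of \cite{peng,zhang} to $\tilde O((d+G)(\nu+\epsilon)/\epsilon^2)$. They also improved the label complexity of \cite{rc}, obtaining the optimal $\tilde\Theta(\theta(d+G))$ in the realizable case. Under $k$-wise realizability $\nu$ can be a constant, so these results give neither a $1/\epsilon$ rate nor error below $\nu$.

Other intermediate assumptions have been considered. Deng and Qiao \cite{deng} assume that a few hypotheses cover all the groups, and allow different outputs for different groups. Hanashiro, Shetty and Jaillet \cite{hanashiro} study bounded label noise. Group realizability has also been studied when groups are known subsets of the instance space \cite{tosh,ardeshir,bergam}, in the last case through one-inclusion graphs. There the group of a test point is visible. Here, as in \cite{rc}, it is hidden, and this is what causes the superlinear dependence on $G$.

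\begin{table}[t]
\caption{Complexity under $k$-wise realizability, $1\le k\le G$, with $\ex=\ex(G,k,d)$. In the first row, the upper bounds are from \cite{peng,zhang} and \cite{rc}. The rest of the last column builds on the realizable bounds of \cite{zz}.}
\medskip
\centering
\begin{tabular}{lccc}
\toprule
& Examples for $\alpha\nu+\epsilon$, $\alpha<1$ & Examples for $\nu+\epsilon$ & Labels for $\nu+\epsilon$ (proper)\\
\midrule
$k=1$ & unattainable & $\tilde\Theta((d+G)/\epsilon^2)$ & $\tilde\Theta(\theta Gd)$\\[1mm]
$2\le k\le d$ & $\tilde\Theta(\ex/\epsilon)$ & $\tilde O\big(\sqrt{(d+G)\,\ex}\,/\epsilon\big)$ & $\tilde\Theta(\theta Gd/k)$\\[1mm]
$k>d$ & $\tilde\Theta(G/\epsilon)$ & $\tilde\Theta(G/\epsilon)$ & $\tilde\Theta(\theta G)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extremal Combinatorics}

The problem of maximizing the number of edges when every $k$ vertices span few of them goes back to Erd\H{o}s \cite{erdos64} and to Brown, Erd\H{o}s and S\'os \cite{bes}. Its multigraph form is studied in \cite{bondy,furedi}.

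The closest combinatorial work is that of Alon and Smorodinsky \cite{as}. They show that the Radon number for a union of $s$ convex sets against a union of $t$ convex sets in $\mathbb{R}^d$ is $O(dst\log(st+1))$, and they report a nearly matching lower bound of Chen et al.\ for $s=t$ \cite[Remark 1.7]{as}. This is essentially the shattering question behind our case $k=2$. Their proof counts pairwise separators, which gives a quadratic bound and does not detect the smaller exponents that arise for larger $k$. We instead adapt a pairing argument of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{abch}.

\section{Preliminaries}

\subsection{Learning Problem}

Let $\hypo$ be a class of functions $\X\to\{\pm1\}$ of VC-dimension at most $d$, where $d\ge1$. We take $\X$ countable to avoid questions of measurability. The groups are distributions $D_1,\dots,D_G$ on $\X\times\{\pm1\}$, with $G\ge2$. A randomized classifier is described by its mean prediction $f:\X\to[-1,1]$. We write
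\[
L(f\mid g):=\EE_{D_g}\frac{1-yf(x)}{2},\qquad \Lmax(f):=\max_{g\in[G]}L(f\mid g),\qquad \nu:=\inf_{h\in\hypo}\Lmax(h).
\]

\begin{definition}
For $1\le k\le G$, the collection is \emph{$k$-wise realizable} if for every $T\subseteq[G]$ with $|T|\le k$, some $h\in\hypo$ has $L(h\mid g)=0$ for all $g\in T$.
\end{definition}

An \emph{anchor} is a point $x_0$ with $h(x_0)=+1$ for all $h\in\hypo$. Adding an anchor to $\X$ does not change the VC-dimension. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d$, $G$, $1/\epsilon$ and $1/\delta$.

\subsection{Sampling Models}

In the \emph{example model}, the learner knows $\hypo$, and repeatedly chooses a group $g$ and receives a fresh draw from $D_g$. It may output any randomized classifier. Let $N_\alpha=N_\alpha(G,k,d,\epsilon)$ be the least $N$ such that every class of VC-dimension at most $d$ has a learner that uses at most $N$ examples and, on every $k$-wise realizable collection, satisfies
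\[
\Lmax(f)\le\alpha\nu+\epsilon\qquad\text{with probability at least }0.9 .
\]
Labels are free in this model. Hence $N_\alpha$ is also a lower bound on the number of unlabeled draws of an active learner that queries only points it has drawn.

In the \emph{active model} of \cite{rc}, the marginals are available, and the learner pays only for asking group $g$ to label a point in its support. Let $\rho_g(h,h')=\PP_{D_g}(h(x)\ne h'(x))$, let $B_g(h,r)$ be the $\rho_g$-ball in $\hypo$, and let $\Delta(\hypo')$ be the set of points on which $\hypo'$ is not unanimous. The disagreement coefficient is
\[
\theta(\epsilon):=\max_{g}\ \sup_{h\in\hypo}\ \sup_{r\ge\epsilon}\ \PP_{D_g}\big(x\in\Delta(B_g(h,r))\big)/r .
\]
As in \cite{zz}, the supremum starts at $\epsilon$, the scale at which realizable subroutines are analyzed, and not at $2\nu+\epsilon$ as in \cite{rc}.

\section{Challenges in Locally Realizable Learning}

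\subsection{Background on the Group Realizable Reduction}

Algorithm 2 of \cite{rc} learns a hypothesis $\hat h_g$ for each group, and then uses unlabeled data to find one hypothesis close to all of them. Under $k$-wise realizability, the first stage can treat the groups in $\lceil G/k\rceil$ realizable blocks, at a total cost of $\tilde O(G(1+d/k)/\epsilon)$ examples. If group identity were visible at test time, nothing more would be needed. Since it is hidden, the learner must also work out where each $\hat h_g$ applies.

\subsection{Knowing Each Labeling Function Is Not Enough}

\begin{example}
Let $\X=[n]^2$, and fix a matrix $\sigma\in\{\pm1\}^{n\times n}$ with both signs in every row and column. There are $G=2n$ groups. Row group $i$ is uniform on the positive cells of row $i$ and labels them $+1$. Column group $j$ is uniform on the negative cells of column $j$ and labels them $-1$.

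Let $\hypo$ contain the two constants, and each classifier whose positive set is a row with at most one cell removed. No three points are shattered. Two rows, or two columns, are fit by a constant. Row $i$ and column $j$ are fit by the classifier that is positive on row $i$, with cell $(i,j)$ removed if $\sigma_{ij}=-1$. So the collection is $2$-wise realizable.

A perfect hypothesis for each group is known in advance. Yet a single classifier that is accurate on all groups must recover most of the $G^2/4$ entries of $\sigma$.
\end{example}

In this example each cell is an edge between two groups, and its label says which of the two holds it. We show next that this is, up to logarithms, the only source of difficulty.

\section{General Locally Realizable Learning}

\subsection{An Algorithm}

Let $\mathcal P$ be the set of partial classifiers $p:S\to\{\pm1\}$, with $S\subseteq\X$ finite, that admit a coloring $\pi:S\to[G]$ with the following property: for every $T$ with $|T|\le k$, some $h\in\hypo$ agrees with $p$ on $\pi^{-1}(T)$. Suppose $k\ge2$. A sample from any mixture of the groups never contains a point with both labels. It therefore belongs to $\mathcal P$, as we can color each point by a group that produced it.

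Say that $\mathcal P$ shatters a set if every labeling of that set agrees with a member of $\mathcal P$, and let $V$ be the largest size of a shattered set. Alon, Hanneke, Holzman and Moran \cite{ahhm}, building on \cite{hlw}, give a learner $\mathcal A_{\mathcal P}$ with the following guarantee. On any distribution whose finite samples are almost surely consistent with $\mathcal P$, it has error at most $\epsilon$ with probability $1-\delta$ after $O((V+1)\log(2/\delta)/\epsilon)$ examples.

Algorithm \ref{alg} runs this learner inside the reweighting scheme of \cite{chen,nguyen}. Both ingredients are standard. The new step is the bound on $V$.

\begin{algorithm}[t]
\caption{Locally Realizable Algorithm}\label{alg}
\begin{algorithmic}[1]
\State $R\gets\lceil 9\log_2G\rceil$, and $w_g\gets1$ for all $g\in[G]$
\For{$i\in[R]$}
\State $f_i\gets\mathcal A_{\mathcal P}$ run on $\sum_g w_gD_g/\sum_g w_g$, with error $\epsilon/80$ and failure probability $\delta/2R$
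\For{$g\in[G]$}
\State estimate $L(f_i\mid g)$ from $O(\log(GR/\delta)/\epsilon)$ fresh examples
\State double $w_g$ if the estimate exceeds $3\epsilon/16$
\EndFor
\EndFor
\State \textbf{return} the majority vote of $f_1,\dots,f_R$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

A finite set $E\subseteq\X$ with two maps $v_+,v_-:E\to[G]$ is a multigraph on the groups, possibly with loops. A labeling $\sigma\in\{\pm1\}^E$ orients it: we say that $\sigma$ \emph{points} $e$ to $v_{\sigma_e}(e)$.

\begin{definition}
The multigraph $(E,v_+,v_-)$ is a \emph{conflict graph} for $\hypo$ if, for every $\sigma\in\{\pm1\}^E$ and every $T$ with $|T|\le k$, some $h\in\hypo$ agrees with $\sigma$ on all edges that $\sigma$ points into $T$. The \emph{conflict dimension} $\kappa=\kappa_{G,k}(\hypo)$ is the largest number of edges in a conflict graph.
\end{definition}

This quantity controls the sample complexity class by class. All proofs are in the Appendix.

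\begin{theorem}\label{thm:class}
Let $2\le k\le G$ and $\epsilon\le1/10$. On every $k$-wise realizable collection, Algorithm \ref{alg} uses $\tilde O((\kappa+G)/\epsilon)$ examples, and its output satisfies $\Lmax(f)\le\epsilon$ with probability at least $1-\delta$. If $\hypo$ has an anchor, every learner with this guarantee for $\delta=0.1$ needs $\Omega(\kappa/\epsilon)$ examples.
\end{theorem}

Our main theorem identifies the worst case over classes of a given VC-dimension.

\begin{theorem}\label{thm:main}
Fix $\alpha\in[0,1)$, and let $2\le k\le G$ and $\epsilon\le(1-\alpha)/20$. If $k\le d$, then
\[
\ex(G,k,d)-2G\ \le\ \max_{\mathrm{VC}(\hypo)\le d}\kappa_{G,k}(\hypo)\ \le\ 6\,\ex(G,k,d),
\]
and
\[
N_\alpha(G,k,d,\epsilon)=\tilde\Theta\left(\frac{\ex(G,k,d)}{\epsilon}\right).
\]
If $k>d$, then $N_\alpha=\tilde\Theta(G/\epsilon)$. The hidden constants depend only on $\alpha$, and for $\alpha=0$ the lower bounds lose no logarithmic factor.
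\end{theorem}

The upper bound is attained by a deterministic classifier, while the lower bound allows randomized ones. The condition $k\ge2$ is necessary. Indeed, take two groups that are uniform on the same two points and have opposite constant labels. They are group realizable by thresholds, with $\nu=1/2$, and every classifier has $\Lmax\ge1/2$.

\subsection{Comparison to Rates in Collaborative Learning}

Known extremal results now give explicit rates, to be compared with the realizable rate $(d+G)/\epsilon$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, with $k\le d$, the following hold.
\begin{enumerate}
\item[(a)] If $d\ge\min\{\lfloor k^2/4\rfloor,\,2k\ln G\}$, then $N_\alpha=\tilde\Theta(dG^2/(k^2\epsilon))$.
\item[(b)] If $(k,d)=(5,5)$, then $N_\alpha=\tilde\Theta(G^{3/2}/\epsilon)$.
\item[(c)] If $(k,d)=(2s,s^2-1)$ for a fixed $s\ge3$, then $N_\alpha=\tilde\Theta(z_s(G)/\epsilon)$, where $z_s(G)$ is the largest number of edges in a $K_{s,s}$-free graph on $G$ vertices. For $(k,d)=(6,8)$ this is $\tilde\Theta(G^{5/3}/\epsilon)$.
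\item[(d)] For homogeneous linear separators on $\mathbb{Q}^d$ with $d\ge(2k+1)^2$, the number of examples needed for error $\epsilon$ is $\tilde\Theta(dG^2/(k^2\epsilon))$.
\end{enumerate}
\end{corollary}

In regime (a), hiding group identity at test time costs a factor of $G/k$ over the blockwise learner of Section 4.1. By (d), this already happens for linear separators. By (c), finding the exponent of $G$ for all $k$ and $d$ includes finding it for the Zarankiewicz problem.

\section{Competing with the Best Hypothesis}

We now take $\alpha=1$, the objective of \cite{rc}. For $2\le k\le d$, let $\Lambda:=\ex(G,k,d)/(d+G)$. This is the overhead of Theorem \ref{thm:main} relative to realizable learning.

\subsection{Algorithm}

Algorithm \ref{alg} reaches error $\tau$ with $\tilde O(\ex/\tau)$ examples, which is good enough if $\nu\ge\tau$. If $\nu<\tau$, the agnostic learner of \cite{zz} needs only $\tilde O((d+G)(\tau+\epsilon)/\epsilon^2)$ examples. We balance the two costs at $\tau\approx\epsilon\sqrt\Lambda$, and handle the unknown $\nu$ by binary search.

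\subsection{Guarantees}

\begin{theorem}\label{thm:excess}
Let $k\le G$ and $\epsilon\le1/4000$.
\begin{enumerate}
\item[(a)] For $k=1$, we have $N_1=\tilde\Theta((d+G)/\epsilon^2)$.
\item[(b)] For $2\le k\le d$, we have $N_1=\tilde O\big(\frac{d+G}{\epsilon}\min\{\Lambda^{1/2},1/\epsilon\}\big)$. For $k>d$, we have $N_1=\tilde\Theta(G/\epsilon)$.
\item[(c)] For fixed $2\le k\le d$, we have $N_1=\Omega\big(\frac{G}{\epsilon}\min\{\Lambda^{1/3},1/\epsilon\}\big)$, with a constant depending on $k$ and $d$.
\end{enumerate}
\end{theorem}

Group realizability alone thus saves no examples, up to logarithms. Pairwise realizability restores the $1/\epsilon$ rate, and for fixed $k$ and $d$ the overhead is polynomially related to the same extremal function. The exponents in (b) and (c) do not match.

\section{Label Complexity}

With known marginals, the second stage of the reduction in Section 4.1 is free, and the extremal function disappears. We show that running the first stage in blocks is then optimal.

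\begin{theorem}\label{thm:labels}
Let $1\le k\le G$ and $\theta\ge1$. In the active model, on $k$-wise realizable collections with $\theta(\epsilon)\le\theta$,
\[
\tilde O\big(\theta G(1+d/k)\big)
\]
labels suffice to find, with probability $1-\delta$, some $\hat h\in\hypo$ with $\Lmax(\hat h)\le\nu+\epsilon$. If $k\ge2$, they also suffice to find a classifier with $\Lmax\le\epsilon$.

Conversely, let $G\ge3$ and $80\le\theta\le1/\epsilon$. There are a class of VC-dimension at most $d$ and marginals with $\theta(\epsilon)\le\theta$ for which finding such an $\hat h\in\hypo$ with probability $0.9$ requires $\Omega(\theta G(1+d/k)/\log G)$ labels.
\end{theorem}

In particular, the bound $\tilde O(\theta Gd)$ of \cite{rc} cannot be improved by assuming that any constant number of groups are jointly realizable.

\section{Conclusion}

Between group realizability and realizability, the number of examples needed to beat the best hypothesis by a constant factor is a Tur\'an number, while the number of labels stays linear in $G$. The main question we leave open is the exact overhead at $\alpha=1$, which for fixed $k$ and $d$ and small $\epsilon$ lies between $\Lambda^{1/3}$ and $\Lambda^{1/2}$. We have also not addressed running time, or the conflict dimension of linear separators when $k\le d<(2k+1)^2$.

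\newpage
\section{Appendix}

\subsection{Guarantees in Terms of the Conflict Dimension}

We first show that a set shattered by $\mathcal P$ contains a conflict graph of nearly the same size. The induction follows the pairing argument of \cite{abch}.

\begin{lemma}\label{lem:extract}
If $\mathcal P$ shatters a set $Z$ of size $n\ge1$, then $n\le(\kappa+1)\log_2^2(3nG^2)$. Hence $V=O\big((\kappa+1)\log^2((\kappa+1)G)\big)$.
\end{lemma}

\begin{proof}
For each $y\in\{\pm1\}^Z$, fix a coloring $\pi_y$ witnessing $y\in\mathcal P$, and let $c_y(x)=(y_x,\pi_y(x))$. Let $\mathcal C$ be the family of these $2^n$ maps. Say that $\mathcal C'\subseteq\mathcal C$ \emph{carries} a multigraph $(E,v_+,v_-)$, with $E\subseteq Z$, if for every $\sigma\in\{\pm1\}^E$ some $c\in\mathcal C'$ satisfies $c(e)=(\sigma_e,v_{\sigma_e}(e))$ for all $e\in E$. Let $t(\mathcal C')$ count the multigraphs carried by $\mathcal C'$, and put $M=3nG^2$.

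We claim that $|\mathcal C'|\ge M^j$ implies $t(\mathcal C')\ge2^j$. For $j=0$, the empty multigraph is carried. For $j\ge1$, form $\lfloor|\mathcal C'|/2\rfloor\ge|\mathcal C'|/3$ disjoint pairs of members. The two members of a pair differ in sign at some $x$, where they take values $(+1,u)$ and $(-1,u')$. Some triple $(x,u,u')$ occurs for at least $|\mathcal C'|/M$ pairs. So both of
\[
\mathcal C_+=\{c\in\mathcal C':c(x)=(+1,u)\},\qquad \mathcal C_-=\{c\in\mathcal C':c(x)=(-1,u')\}
\]
have at least $M^{j-1}$ members. A multigraph carried by either family does not contain $x$, and is carried by $\mathcal C'$. If it is carried by both, then $\mathcal C'$ also carries its extension by the edge $x$ with $v_+(x)=u$ and $v_-(x)=u'$. Thus $t(\mathcal C')\ge t(\mathcal C_+)+t(\mathcal C_-)\ge2^j$.

Every multigraph carried by $\mathcal C$ is a conflict graph. Indeed, if $c_y$ witnesses $\sigma$, then the edges pointed into $T$ lie in $\pi_y^{-1}(T)$, where some hypothesis agrees with $y$. Therefore
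\[
2^{\lfloor n/\log_2M\rfloor}\le t(\mathcal C)\le\sum_{i\le\kappa}\binom ni G^{2i}\le(1+nG^2)^\kappa\le M^\kappa .
\]
Taking logarithms gives the result.
\end{proof}

The lower bounds use the following random collection. As in \cite{bu}, unseen deterministic labels play the role of noise.

\begin{definition}\label{def:hard}
Let $\hypo$ have an anchor $x_0$ and a conflict graph with $m$ edges. A \emph{half-edge} at $v$ is a pair $(e,s)$ with $v_s(e)=v$, and $\deg(v)$ is the number of these. Draw $\sigma\in\{\pm1\}^E$ uniformly. Given $a_v\in[0,1]$, a draw from $D_v$ is made as follows. With probability $a_v$, choose a uniform half-edge $(e,s)$ at $v$, \emph{probe} $\sigma_e$, and output the example $(e,s)$ if $\sigma_e=s$. In every other case, and always if $\deg(v)=0$, output $(x_0,+1)$.
\end{definition}

By the definition of a conflict graph, this collection is $k$-wise realizable for every $\sigma$. When $\deg(v)>0$, we have $L(f\mid v)=a_vr_v(f)$, where
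\[
r_v(f):=\frac1{\deg(v)}\sum_{e:\ \sigma\text{ points }e\text{ to }v}\frac{1-\sigma_ef(e)}2 .
\]
The \emph{transcript} of a run records the learner's random seed and, for each draw, the group, whether a probe occurred, and if so the half-edge and the probed sign. It determines the output.

\begin{lemma}\label{lem:probe}
Suppose $a_v=a$ for all $v$, and the learner makes at most $N$ draws, where $aN\le\beta m/100$. Then with probability at least $0.99\max\{1/2,\,1-e^{-\beta^2m/2}\}$, its output satisfies
\[
\sum_v\deg(v)\,r_v(f)\ge(1/2-\beta)m,\qquad\text{and hence}\qquad\Lmax(f)\ge a(1/4-\beta/2).
\]
\end{lemma}

\begin{proof}
The sum equals $m/2-\frac12\sum_e\sigma_ef(e)$. By Markov's inequality, at most $\beta m$ edges are probed with probability at least $0.99$. These edges then contribute at most $\beta m$ to $\sum_e\sigma_ef(e)$. Given the transcript, the other signs are independent and uniform. Their contribution is at most $\beta m$ with probability at least $1/2$ by symmetry, and at least $1-e^{-\beta^2m/2}$ by Hoeffding's inequality. The last claim follows from $\sum_v\deg(v)=2m$.
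\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The number of examples is bounded by Lemma \ref{lem:extract} and the guarantee of $\mathcal A_{\mathcal P}$. By Chernoff and union bounds, with probability $1-\delta$ the following hold in every round: $f_i$ has error at most $\epsilon/80$ on the mixture, each doubled group has $L(f_i\mid g)>\epsilon/8$, and each other group has $L(f_i\mid g)\le\epsilon/4$.

The doubled groups then hold at most a tenth of the weight, so the final total weight is at most $G\cdot1.1^R$. Each group is therefore doubled at most $\log_2G+R\log_21.1\le R/4$ times. If the majority errs on a draw from $D_g$, then at least $R/4$ of the classifiers from rounds in which $g$ was not doubled err on it. The expected number of such errors is at most $R\epsilon/4$. Markov's inequality gives $L(f\mid g)\le\epsilon$.

For the lower bound, apply Lemma \ref{lem:probe} with $m=\kappa$, $\beta=1/4$ and $a=10\epsilon$. If $N\le\kappa/(4000\epsilon)$, then $\Lmax(f)\ge a/8>\epsilon$ with probability at least $0.49$.
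\end{proof}

We also need the known lower bound for realizable collections. We include a proof that covers randomized classifiers.

\begin{lemma}\label{lem:real}
For all $\alpha\ge0$, all $k$ and all $\epsilon\le1/10$, we have $N_\alpha=\Omega((d+G)/\epsilon)$.
\end{lemma}

\begin{proof}
Both constructions have $\nu=0$. For $\Omega(d/\epsilon)$, use the preceding proof with $d$ shattered points, viewed as loops at one vertex.

For $\Omega(G/\epsilon)$, let $D_g$ put mass $4\epsilon$ on its own point $x_g$ and the rest on the anchor. Let $\hypo$ consist of the classifiers that are negative on at most one $x_g$ and positive elsewhere. If all labels are positive, success requires $f(x_g)\ge1/2$. If only $x_g$ is negative, it requires $f(x_g)\le-1/2$. The two runs coincide until $x_g$ is drawn, so the first run draws $x_g$ with probability at least $0.8$. Summing over $g$ gives $4\epsilon N\ge0.8G$.
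\end{proof}

\subsection{The Extremal Characterization}

From here on, two parallel edges count as a cycle, and $\ex$ stands for $\ex(G,k,d)$.

\begin{lemma}\label{lem:upper}
Let $k\ge2$. If $k>d$, then $\kappa\le d$. If $k\le d$, then $\ex\ge\max\{d,\,4dG/(9k)\}$ and $\kappa\le6\,\ex$.
\end{lemma}

\begin{proof}
Any $k$ or fewer edges of a conflict graph are shattered by $\hypo$, since every orientation points them to at most $k$ vertices. This proves the first claim.

Let $k\le d$. Taking $d$ parallel edges shows $\ex\ge d$. Taking a matching of size $\lfloor G/2\rfloor\ge G/3$, with multiplicity $\lfloor2d/k\rfloor\ge4d/(3k)$, shows $\ex\ge4dG/(9k)$.

In a conflict graph, the edges spanned by a set $T$ of $k$ vertices always point into $T$. They are therefore shattered, and there are at most $d$ of them. So the graph has at most $\ex$ edges that are not loops, and at most $d\lceil G/k\rceil\le2dG/k\le4.5\,\ex$ loops.
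\end{proof}

For the converse we need a slightly stronger sparsity condition.

\begin{definition}
Let $k\le d$. A loopless multigraph is \emph{strongly sparse} if every nonempty set $U$ of at most $k$ vertices spans at most $d-k+|U|$ edges.
\end{definition}

This property passes to subgraphs. It also survives splitting a vertex into several vertices that share out its edges, since the edges spanned by $U$ after the split were spanned by at most $|U|$ vertices before.

\begin{lemma}\label{lem:strong}
For $2\le k\le\min\{d,G\}$, there is a strongly sparse multigraph on $G$ vertices with at least $\ex-2G$ edges.
\end{lemma}

\begin{proof}
Take an extremal multigraph and repeatedly delete vertices of degree at most one. This loses at most $G$ edges. Call the result $\Gamma_1$. It suffices to find a strongly sparse subgraph of $\Gamma_1$ that loses at most $G$ more, since isolated vertices can be added back. If $\Gamma_1$ has fewer than $k$ vertices, it has at most $d$ edges. Deleting at most $k$ of them leaves at most $d-k$, and we are done.

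Otherwise, every component of $\Gamma_1$ contains a cycle, and so has at least as many edges as vertices. From each component delete as many edges as it has vertices, and call the result $\Gamma_2$. Write $e_i(U)$ for the number of edges spanned by $U$ in $\Gamma_i$. Let $1\le|U|\le k$, and let $K$ be the union of the components of $\Gamma_1$ that meet $U$.

If $|K|\ge k$, grow $U$ to $k$ vertices by adding one $\Gamma_1$-neighbor at a time. The resulting set spans at least $e_2(U)+k-|U|$ edges of $\Gamma_1$.

If $|K|<k$, note that $e_1(K)\ge e_2(U)+|K|$. Grow $K$ to $k$ vertices by adding whole components, and then a connected part of at most one more. The resulting set spans at least $e_2(U)+k-1$ edges of $\Gamma_1$.

In both cases the count is at most $d$, so $e_2(U)\le d-k+|U|$.
\end{proof}

\begin{definition}
Let $\Gamma$ be a loopless multigraph with edge set $E$, with the two ends of each edge named $v_+(e)$ and $v_-(e)$ in any way. The class $\hypo_\Gamma$ on $E\cup\{x_0\}$ has anchor $x_0$. It contains every $h$ for which there is a set $T$ of at most $k$ vertices such that
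\begin{enumerate}
\item[(i)] $h$ points each edge with exactly one end in $T$ to that end, and
\item[(ii)] $h(e)=+1$ for each edge with no end in $T$.
\end{enumerate}
We write $h_0\equiv+1$ for the hypothesis with $T=\emptyset$, and $h_v$ for the one with $T=\{v\}$.
\end{definition}

\begin{lemma}\label{lem:vc}
$\Gamma$ is a conflict graph for $\hypo_\Gamma$. If $\Gamma$ is strongly sparse, then $\hypo_\Gamma$ has VC-dimension at most $d$.
\end{lemma}

\begin{proof}
Given $\sigma$ and $T$, define $h$ by (i) and (ii), and let it equal $\sigma$ on the edges inside $T$. It agrees with $\sigma$ on every edge that $\sigma$ points into $T$. This is the first claim.

For the second, note two consequences of (i) and (ii) for the orientation given by any $h\in\hypo_\Gamma$. An edge with sign $-1$ has its head in $T$. An edge with its tail in $T$ also has its head in $T$. So $T$ contains every vertex reachable from the head of a negative edge.

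Let $S\subseteq E$ be shattered. We orient each component of the multigraph formed by $S$.
\begin{itemize}
\item If the component contains a cycle, orient that cycle cyclically. Reversal flips all its signs, so we may choose the direction to make some edge negative. Orient the other edges so that every vertex is reachable from the cycle.
\item If the component is a tree, choose a root that is a sink in the all-positive orientation of the tree. Orient all edges away from the root. The edges at the root are then negative.
\end{itemize}
Some $h\in\hypo_\Gamma$ realizes this orientation. Its set $T$ contains the set $U$ of all vertices in components of the first kind, and every non-root vertex of the trees. If the trees have $t$ edges in total, then $|U|+t\le k$. If $U$ is empty, $|S|=t\le k\le d$. Otherwise strong sparsity gives $|S|\le(d-k+|U|)+t\le d$.
\end{proof}

To treat $\alpha>0$, we need an upper bound on $\nu$. Call the naming of ends \emph{balanced} if, at every vertex, the numbers of positive and negative half-edges differ by at most one. Every multigraph has a balanced naming: pair up the vertices of odd degree by auxiliary edges, and follow an Euler tour of each component.

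\begin{lemma}\label{lem:bench}
Let $\Gamma$ be loopless, with at most $G$ vertices, minimum degree at least $\ell$, and a balanced naming. Let $0<\beta\le1$ satisfy $\beta^2\ell\ge2\ln(100G)$. Then with probability at least $0.99$, we have $r_v(h_0)\le1/4+\beta$ for all $v$. Moreover, the probability in Lemma \ref{lem:probe} is at least $0.98$.
\end{lemma}

\begin{proof}
The quantity $\deg(v)r_v(h_0)$ counts the negative half-edges $(e,-1)$ at $v$ with $\sigma_e=-1$. It is a sum of at most $\deg(v)$ independent fair bits, with mean at most $(\deg(v)+1)/4\le(1/4+\beta/2)\deg(v)$. By Hoeffding's inequality, it exceeds $(1/4+\beta)\deg(v)$ with probability at most $e^{-\beta^2\ell/2}\le1/(100G)$. The last claim holds because $m\ge\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $\kappa$ follow from Lemmas \ref{lem:upper}, \ref{lem:strong} and \ref{lem:vc}. The upper bounds on $N_\alpha$ follow from Theorem \ref{thm:class} and Lemma \ref{lem:upper}, which also gives $G=O(\ex)$ when $k\le d$. For $k>d$, the lower bound is Lemma \ref{lem:real}. For $k\le d$ and $\alpha=0$, Theorem \ref{thm:class} gives $\Omega((\ex-2G)/\epsilon)$ and Lemma \ref{lem:real} gives $\Omega(G/\epsilon)$. Together they give $\Omega(\ex/\epsilon)$.

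Now let $k\le d$ and $0<\alpha<1$, and put $\beta=(1-\alpha)/10$. If $\ex<8\beta^{-2}G\ln(100G)$, Lemma \ref{lem:real} suffices. Otherwise, Lemma \ref{lem:strong} gives a strongly sparse multigraph with at least $\ex/2$ edges. Repeatedly delete vertices of degree below $\ell=\ex/(4G)$. The result $\Gamma$ has $m\ge\ex/4$ edges, and $\beta^2\ell\ge2\ln(100G)$.

Give $\Gamma$ a balanced naming, and use Definition \ref{def:hard} with the class $\hypo_\Gamma$ and all $a_v$ equal to $a=2\epsilon/\beta\le1$. By Lemma \ref{lem:bench}, with probability at least $0.99$,
\[
\alpha\nu+\epsilon\le\alpha a(1/4+\beta)+a\beta/2\le a(1/4-\beta).
\]
If $aN\le\beta m/100$, Lemma \ref{lem:probe} gives $\Lmax(f)\ge a(1/4-\beta/2)$ with probability at least $0.98$. The learner then fails with probability at least $0.97$. Hence $N>\beta^2\ex/(800\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
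(a) Averaging over all $k$-sets gives $\ex\le d\binom G2/\binom k2\le2dG^2/k^2$. If $d\ge\lfloor k^2/4\rfloor$, a balanced complete bipartite graph with multiplicity $\lfloor d/\lfloor k^2/4\rfloor\rfloor$ matches this up to a constant.

Otherwise $d\ge2k\ln G$. Take a random graph with edge probability $d/(4k^2)$. A given $k$-set spans at most $d/8$ edges on average, and more than $d$ with probability at most $(e/8)^d\le e^{-d}$. So some $k$-set spans more than $d$ edges with probability at most $G^ke^{-d}\le1/4$. The total number of edges is binomial with mean $\mu\ge dG^2/(16k^2)$, and is at least $\lfloor\mu\rfloor$ with probability at least $1/2$. Thus $\ex\ge\max\{1,\lfloor\mu\rfloor\}\ge\mu/2$.

For (b) and (c) we use three classical facts, all surveyed in \cite{fs}. A $K_{s,t}$-free graph has $O(G^{2-1/s})$ edges for fixed $s\le t$ (K\H{o}v\'ari, S\'os and Tur\'an). Incidence graphs of projective planes have girth six and $\Omega(G^{3/2})$ edges. Finally, $z_3(G)=\Omega(G^{5/3})$ (Brown). Multiplicities are at most $d$, so they affect only constants here.

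(b) The graph $K_{2,3}$ has five vertices and six edges, so it is excluded. Conversely, five vertices of a graph of girth six span a forest.

(c) The graph $K_{s,s}$ is excluded. Conversely, every $K_{s,s}$-free graph has a bipartite subgraph with at least half its edges. In that subgraph, $2s$ vertices span at most $s^2-1$ edges.

(d) The upper bound follows from (a). With the convention $\mathrm{sign}(0)=+1$, the origin is an anchor, so it suffices to exhibit a large conflict graph. Let $n=\lfloor G/2\rfloor$, and take $q=\lfloor d/(2k+1)^2\rfloor$ disjoint blocks of $(2k+1)^2$ coordinates. For $i,j\in[n]$ and $b\in[q]$, let $x_{ijb}$ have the entries $(i^uj^{u'})_{0\le u,u'\le2k}$ in block $b$ and zeros elsewhere. Its positive end is row group $i$, and its negative end is column group $j$.

Fix $\sigma$, and let $T$ consist of rows $I$ and columns $J$. For each $b$, take a polynomial $p_b$ of degree at most $k$ in each variable with $p_b(i,j)=\sigma_{ijb}$ on $I\times J$. For large $M$, the polynomial
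\[
p_b(i,j)+M\Big(\prod_{j'\in J}(j-j')^2-\prod_{i'\in I}(i-i')^2\Big)
\]
equals $\sigma_{ijb}$ on $I\times J$, is positive on $I\times([n]\setminus J)$, and is negative on $([n]\setminus I)\times J$. Using its coefficients as the weights in block $b$ gives the required separator. So $\kappa\ge qn^2=\Omega(dG^2/k^2)$, and Theorem \ref{thm:class} applies.
\end{proof}

\subsection{Excess Error Guarantees}

The lower bounds that depend on $G$ hide one special group and use a change of measure, in the manner of \cite{haghtalab,zz}.

\begin{proof}[Proof of Theorem \ref{thm:excess}(a)]
The upper bound is the agnostic bound of \cite{peng,zhang}.

\emph{The term $G/\epsilon^2$.} Let $\gamma=3\epsilon$, and let $P$ give the points $1,2,3$ masses $1/2-\gamma$, $2\gamma$, $1/2-\gamma$. Let $\hypo$ consist of the four thresholds on these points, with an anchor added. It has VC-dimension one. Give each group a sign $s_g$, with each sign used at least $G/3$ times. Group $g$ outputs $(x,s_g)$ with $x\sim P$ with probability $a_g$, and otherwise outputs $(x_0,+1)$. Each group is realizable.

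In the null instance, all $a_g=1/2$. In instance $v$, we change $a_v$ to $\frac12\cdot\frac{1+2\gamma}{1-2\gamma}$. There, the threshold that predicts $s_v$ on $P$-mass $1/2+\gamma$ shows $\nu\le1/4+\gamma/2$. If $s_v\EE_Pf\le0$, then $L(f\mid v)\ge a_v/2\ge1/4+\gamma>\nu+\epsilon$. So in instance $v$, we have $s_v\EE_Pf>0$ with probability at least $0.9$.

Under the null, some group $v$ of each sign is sampled at most $3N/G$ times in expectation. By the chain rule, the KL divergence from the null run to the run on instance $v$ is $O(\gamma^2N/G)$. If $N\le cG/\epsilon^2$ for a small constant $c$, Pinsker's inequality shows that both $\EE_Pf>0$ and $\EE_Pf<0$ have null probability at least $0.8$. This is impossible.

\emph{The term $d/\epsilon^2$.} We may assume $d\ge2$. We split the standard agnostic instance into its two classes. Let $q=\lfloor d/2\rfloor$ and $\gamma=10\epsilon$, let $\hypo$ shatter $[q]\times\{\pm1\}$, and draw $\omega\in\{\pm1\}^q$ uniformly. A group of sign $s$ outputs $((i,t),s)$, where $i$ is uniform and $t=s\omega_i$ with probability $1/2+\gamma$. Each group is realizable by a constant, and $h(i,t)=t\omega_i$ shows $\nu\le1/2-\gamma$.

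Put $\phi_i=(f(i,+1)-f(i,-1))/2$. The error of $f$, averaged over the two signs, is $1/2-\frac\gamma q\sum_i\omega_i\phi_i$. Success thus requires $\frac1q\sum_i\omega_i\phi_i\ge0.9$, so this average has expectation at least $0.7$. Flipping $\omega_i$ changes one draw by $O(\gamma^2/q)$ in KL divergence. Pinsker's inequality gives $\EE\,\omega_i\phi_i=O(\gamma\sqrt{N/q})$, so $N=\Omega(q/\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}(b)]
The case $k>d$ follows from Theorem \ref{thm:main} and Lemma \ref{lem:real}. For $k\le d$ we use the passive bound of \cite{zz}: given $\nu$, one can find a randomized classifier with $\Lmax\le\nu+\eta$, with probability $1-\delta$, from $\tilde O((d+G)(\nu+\eta)/\eta^2)$ examples.

Let $\eta=\epsilon/4$ and $\tau=\eta\lceil\min\{\sqrt\Lambda,1/\eta\}\rceil$. Note that $\Lambda=\Omega(1)$ by Lemma \ref{lem:upper}. First obtain a classifier with error at most $\tau$. This is free if $\tau\ge1$, and otherwise Algorithm \ref{alg} does it with $\tilde O(\ex/\tau)=\tilde O((d+G)\sqrt\Lambda/\epsilon)$ examples.

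For a multiple $u$ of $\eta$ in $[0,\tau)$, define the following test. Add a simulated group supported on a new anchor, whose label is $-1$ with probability $u$. If $\nu\le u$, the enlarged collection has optimal error exactly $u$. Run the learner of \cite{zz} with this value, stopping it if it exceeds its budget. Estimate the error of its output on each original group from $\tilde O(\tau/\eta^2)$ fresh examples, and accept if all estimates are at most $u+2\eta$. By Bernstein's inequality, with high probability the test accepts if $\nu\le u$, and an accepted classifier has error at most $u+3\eta$.

Run binary search over multiples of $\eta$, starting from $u_-=-\eta$ and $u_+=\tau$. Move $u_+$ on acceptance and $u_-$ on rejection. Throughout, $u_-<\nu$, and we hold a classifier with error at most $u_++3\eta$. After $O(\log(1/\epsilon))$ tests we have $u_+=u_-+\eta$, so this error is at most $\nu+\epsilon$. A union bound covers all the tests, and each costs $\tilde O((d+G)\tau/\epsilon^2)$ examples.
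\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}(c)]
By Lemma \ref{lem:real}, we may assume $G$ is large in terms of $k$ and $d$. There are graphs with $\Omega(G^{1+1/k})$ edges and no cycle of length at most $k$ (see \cite{fs}). Hence $\ex=\Omega(G^{1+1/k})$.

\emph{A nearly regular graph.} By averaging, the multigraph of Lemma \ref{lem:strong} has $\lfloor G/8\rfloor$ vertices that span $m_1=\Omega(\ex)$ edges. Keep only these, and let $\ell=\lceil2m_1/G\rceil\le4m_1/G$. Repeatedly delete vertices of degree below $\ell$, losing at most $m_1/2$ edges. Then split each vertex into vertices with degrees in $[\ell,2\ell)$. The result $\Gamma$ is strongly sparse, and its numbers $n$ of vertices and $m$ of edges satisfy
\[
n\ell/2\le m\le n\ell,\qquad G/8\le n\le G,\qquad \ell=\Omega(\Lambda).
\]

\emph{The instances.} Give $\Gamma$ a balanced naming and use the class $\hypo_\Gamma$. Put
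\[
\beta=\max\{\ell^{-1/3},4\epsilon\},\qquad a=\epsilon/\beta\le1/4,\qquad\gamma=1000\beta .
\]
For large $G$ we have $\gamma\le1$, $d/\ell\le\beta$ and $\beta^2\ell\ge2\ln(100G)$. Let $\PP_0$ be the joint law of $\sigma$ and the transcript under Definition \ref{def:hard} with all $a_u=a$. Let $\PP_v$ be the same law when $a_v$ is raised to $a(1+\gamma)$. Suppose for contradiction that $aN\le n/(4\gamma^2)$.

The hypothesis $h_v$ has $r_v(h_v)=0$. It differs from $h_0$ on at most $d$ edges at any other vertex $u$, so $r_u(h_v)\le r_u(h_0)+\beta$. By Lemma \ref{lem:bench}, under $\PP_v$ we have $\nu+\epsilon\le a(1/4+3\beta)$ with probability at least $0.99$. Hence $\PP_v(B_v)\ge0.89$, where
\[
B_v=\Big\{r_u(f)\le\tfrac14+3\beta\text{ for all }u,\ \text{ and }\ r_v(f)\le\frac{1/4+3\beta}{1+\gamma}\Big\}.
\]

\emph{Few of these events hold under the null.} Since $\beta^3\ell\ge1$ and $m\ge n\ell/2$, our assumption implies $aN\le\beta m/100$. By Lemmas \ref{lem:probe} and \ref{lem:bench}, with $\PP_0$-probability at least $0.98$,
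\[
\sum_u\deg(u)\big(\tfrac14+3\beta-r_u(f)\big)\le7\beta m\le7\beta n\ell .
\]
If any $B_v$ holds, all terms on the left are nonnegative. Each $v$ for which $B_v$ holds contributes at least $\ell\gamma/8$. So at most $56\beta n/\gamma=0.056n$ of the events hold, and $\frac1n\sum_v\PP_0(B_v)\le0.08$.

\emph{Change of measure.} The laws $\PP_0$ and $\PP_v$ differ only in the coin that decides whether a draw from group $v$ makes a probe. Since $a(1+\gamma)\le1/2$,
\[
\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a(1+\gamma))\big)\le\frac{a^2\gamma^2}{a(1+\gamma)(1-a(1+\gamma))}\le2a\gamma^2 .
\]
The chain rule gives $\sum_v\mathrm{KL}(\PP_0\|\PP_v)\le2a\gamma^2N$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{a\gamma^2N/n}\le1/2$. This contradicts $0.89-0.08>1/2$. Therefore $N>n/(4a\gamma^2)=\Omega(G/(\epsilon\beta))$, which is the claim.
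\end{proof}

\subsection{Label Complexity Guarantees}

\begin{proof}[Proof of Theorem \ref{thm:labels}]
\emph{Upper bound.} Theorem 1 of \cite{zz} learns a realizable collection of $k$ groups to worst-group error $\eta$, with probability $1-\delta$, from $\tilde O((d+k)\theta(\eta))$ labels. Apply it with $\eta=\epsilon/3$ and failure probability $\delta/G$ to each of $\lceil G/k\rceil$ blocks of groups. Since $\theta(\epsilon/3)\le3\theta(\epsilon)$, the total number of labels is as claimed.

We obtain hypotheses $\hat h_g$ such that $|L(h\mid g)-\rho_g(h,\hat h_g)|\le\epsilon/3$ for every classifier $h$. As in \cite{rc}, minimize $\max_g\rho_g(h,\hat h_g)$ over $\hypo$, to within $\epsilon/3$. The result has error at most $\nu+\epsilon$. If $k\ge2$, no point has opposite labels in two groups, so a perfect classifier exists. Minimizing over all classifiers then gives error at most $\epsilon$.

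\emph{A lower bound of $\Omega(\theta G)$.} A bound of this order appears in \cite{zz}. Give each group $t=\lfloor\theta/2\rfloor$ points of its own, each of mass $2\epsilon$, with the remaining mass on the anchor. Let each hypothesis be negative on exactly one of these points, and choose the target uniformly. Then $\theta(\epsilon)\le2t$, and the learner must output the target. With $Q$ labels, it does so with probability at most $(Q+1)/(Gt)$.

This proves the theorem unless $q:=\lfloor(d-1)/k\rfloor\ge C\ln G$ for a large constant $C$, which we now assume. We show that $\Omega(\theta Gq)$ labels are needed. As in the lower bound for proper passive learning in \cite{zhang}, the learner will have to search the groups one at a time.

\emph{The class.} By the Gilbert--Varshamov bound applied to the dual code, there are an absolute constant $c>0$ and a linear code $\mathcal K\subseteq\mathbb F_4^q$ of dimension at most $q/100$, such that any $\lfloor cq\rfloor$ coordinates of a uniform codeword are independent and uniform.

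Let $t=\lfloor\theta/40\rfloor\ge2$ and $w=10\epsilon$. Group $g<G$ puts mass $w/q$ on each point of the block $X_g=\{g\}\times[q]\times[t]\times\mathbb F_4$, and the rest on the anchor. The block has mass $40t\epsilon\le1$. Group $G$ is a point mass on a new point $x_1$, labeled $-1$. For any class with this anchor, $\theta(\epsilon)\le40t\le\theta$.

A \emph{transversal} of $X_g$ is a set $\{(g,i,j_i,b_i):i\in[q]\}$, with \emph{locations} $j\in[t]^q$ and \emph{word} $b\in\mathbb F_4^q$. Identify a classifier with its negative set. Let $\hypo$ contain every union of at most $k$ transversals from distinct blocks. It also contains such a union together with $x_1$, provided one of its transversals has its word in $\mathcal K$. These sets have at most $kq+1\le d$ points, so the VC-dimension is at most $d$.

\emph{The instances.} In instance $v\in[G-1]$, the negative set of group $g<G$ is an independent random transversal $A_g$ with uniform locations. Its word is uniform in $\mathcal K$ if $g=v$, and uniform in $\mathbb F_4^q$ otherwise. This is $k$-wise realizable. If $G\notin T$, take $\bigcup_{g\in T}A_g$. If $G\in T$, take the sets $A_g$ of the other groups in $T$, together with $A_v$ and $x_1$. The hypothesis $A_v\cup\{x_1\}$ shows $\nu\le w$.

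A successful output has error at most $1.1w<1$, so it contains $x_1$. It therefore has a transversal whose word is a codeword, in some block $\hat g$. Its error on that group is at least $2w$ times the relative Hamming distance between this codeword and the word of $A_{\hat g}$. So this distance is at most $0.55$. By Hoeffding's inequality, a uniform word is that close to $\mathcal K$ with probability at most $4^{q/100}e^{-0.08q}\le1/(100G)$. Hence $\PP_v(\hat g=v)\ge0.89$ in instance $v$.

\emph{Counting queries.} Strengthen the oracle so that a query at $(g,i,j,\cdot)$ reveals whether $j$ is the $i$-th location of $A_g$, and if so reveals the $i$-th letter of its word. In that case we say the coordinate is \emph{opened}. Let $\PP_0$ be the law of a run, stopped after its budget of $Q$ queries, when all words are uniform. Let $Q_v$ and $O_v$ count the queries and the opened coordinates in block $v$.

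Each of the first $t/2$ queries to a coordinate opens it with conditional probability at most $2/t$. At most $2Q_v/t$ coordinates receive more than $t/2$ queries. Thus $\EE_0O_v\le4\EE_0Q_v/t$. By the independence property of $\mathcal K$, every sequence of queries and answers with $O_v\le cq$ has the same probability under $\PP_0$ and $\PP_v$. It follows that $\PP_v(\hat g=v)\le\PP_0(\hat g=v)+\PP_0(O_v>cq)$. Averaging over $v$ and using Markov's inequality,
\[
0.89\le\frac1{G-1}+\frac{4Q}{c\,q\,t\,(G-1)} .
\]
Since $G\ge3$, this gives $Q=\Omega(Gtq)=\Omega(\theta Gd/k)$.
\end{proof}

\end{document}
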